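\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\im}{\mathrm i}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Blind Ptychography: A Short Proof of Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short, self-contained proof is given of the theorem of Fannjiang and Chen that a mixing scheme determines an unknown object and an unknown random mask up to a scaling factor and an affine phase.

Local uniqueness follows from a single estimate for random points on a circle. Global uniqueness follows from the fact that the phase drift is the same in every block, and it holds for a class of schemes containing the mixing ones. Examples show that the probability bounds originally stated for local uniqueness need correction, and that the exponents obtained here for a twinned anchor and for mixing schemes are optimal.
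\end{abstract}

\maketitle

\section{Introduction}

In ptychography a small illumination, the mask, is moved across a large object, and a diffraction pattern is recorded at each of many overlapping positions. Thibault et al.\ \cite{Th} showed that in practice the overlap carries enough information to reconstruct the mask along with the object. This problem is called blind ptychography. They also observed that a regular scan leaves periodic artifacts.

The uniqueness theory starts from a single pattern, whose ambiguities Hayes \cite{Ha} described by factoring the $z$-transform. Fannjiang \cite{F12} proved that a random mask makes this transform irreducible. Phase retrieval with a roughly known mask was treated in \cite{FL}, and ptychography with a known mask in \cite{CF}. For the blind problem, \cite{BCE,BEE} deal with generic one-dimensional signals and equally spaced shifts, while \cite{F19} classifies the artifacts of the raster scan and removes them by perturbing the scan.

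The closest work, and the subject of this paper, is that of Fannjiang and Chen \cite{FC}, surveyed in \cite{FS}. It covers every nonvanishing object and a general class of scans, the mixing schemes. Our purpose is to simplify its proof.

\subsection{Inherent ambiguities}

Let $2\le m\le n$. The object is a function $f:\Z_n^2\to\C$. The mask $\mu$ is a nowhere vanishing function on the window $W=\{0,\dots,m-1\}^2$, which we view both in $\Z^2$ and in $\Z_n^2$. A scheme is a set $\cT\subseteq\Z_n^2$ of $Q$ shifts with $0\in\cT$. Its \emph{blocks} are the sets $\cM^t=W+t\subseteq \Z_n^2$, $t\in\cT$. The \emph{exit waves} of $(\mu,f)$ and of an estimate $(\nu,g)$ are
\[
\psi_t(y)=\mu(y)f(y+t),\qquad \psi'_t(y)=\nu(y)g(y+t),\qquad y\in W,
\]
extended by zero to $\Z^2$. The estimate \emph{fits the data} if the Fourier transforms of $\psi_t$ and $\psi_t'$ have the same modulus for every $t\in\cT$. It is \emph{exact at $t$} if $\psi_t'=e^{\im\theta_t}\psi_t$ for some real $\theta_t$, the block phase.

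For $c\in\C\setminus\{0\}$ and $r\in\frac{2\pi}{n}\Z^2$, the estimate
\begin{equation}\label{inherent}
g(x)=c\,e^{\im r\cdot x}f(x),\qquad \nu(y)=c^{-1}e^{\im\theta_0-\im r\cdot y}\mu(y)
\end{equation}
is exact at every $t$, with $\theta_t=\theta_0+r\cdot t$. No scheme can exclude it. As in \cite{FC}, \emph{local uniqueness} means exactness at every $t$, and \emph{global uniqueness} means \eqref{inherent}.

\subsection{Contributions}

The main theorem of \cite{FC} (Theorem 8.3 there) says that, for a nonvanishing object and a mixing scheme, local uniqueness implies global uniqueness. Local uniqueness is supplied with high probability by Theorems 3.1 and 3.3 there, under a constraint on the phase of $\nu$. We prove both steps from scratch. If the blocks are connected through overlaps of at least $s$ pixels, the outcome is that global uniqueness fails with probability $O(Qs^2p^{s/2})$ for an explicit $p<1$ (Theorem \ref{thm:main}).

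Three observations make the proof short.

First, every translated or twinned exit wave forces the same event: many signed sums of mask phases fall into one short arc. Each phase enters only a few sums, so H\"older's inequality bounds the probability (Lemma \ref{lem:arc}). This one estimate replaces the six separate cases and the induction in Appendices B and C of \cite{FC}.

Second, a step by $t-t'$ changes $g/f$ by the same factor in \emph{every} block (Lemma \ref{lem:drift}). Hence there are no regions of validity to track, and $g/f$ is seen directly to be a multiple of a character of $\Z_n^2$.

Third, this deterministic result also disposes of the estimate in which all exit waves are twinned, because it applies to the quotient of two such estimates.

The main theorem of \cite{FC} is obtained in full, under a weaker hypothesis on the scheme (Theorem \ref{thm:global}). Local uniqueness is proved for sparse objects too (Theorem \ref{thm:local}), but not with the probabilities $1-c^s$ and $1-2Qp^s$ printed in \cite{FC}. As bounds on the probability that no false estimate exists, these are incorrect, and we give counterexamples.

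Section \ref{sec:one} treats a single pattern, Section \ref{sec:local} local uniqueness and Section \ref{sec:ex} the counterexamples, on which no proof depends. Section \ref{sec:drift} derives the phase drift equation, Section \ref{sec:mix} proves global uniqueness and Section \ref{sec:con} concludes. Two proofs are given in the appendices.

\section{Coded diffraction pattern}\label{sec:one}

Throughout, $f$ and $|\mu|$ are fixed and $\mu(y)=|\mu(y)|e^{\im\omega(y)}$. The phases $\omega(y)$ are independent, with a common density that is positive on $(-\gamma\pi,\gamma\pi]$ and zero elsewhere, where $0<\gamma\le1$. We assume that none of the supports $\Sigma_t=\supp\psi_t\subseteq W$ lies in a line. This is automatic if $f$ does not vanish.

\begin{prop}[{\cite[Theorem 2]{F12}}]\label{prop:irr}
Almost surely, $F(z)=\sum_y\psi_t(y)z^y$ is irreducible in $\C[z_1^{\pm1},z_2^{\pm1}]$ for every $t\in\cT$.
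\end{prop}

This result is quoted without proof in \cite{FC}. For completeness, Appendix \ref{app:irr} gives a short proof.

A \emph{motion} is a map $Ay=\epsilon y+b$ of $\Z^2$ with sign $\epsilon=\pm1$. The next statement is the argument of Hayes \cite{Ha}.

\begin{cor}\label{cor:motion}
Almost surely, for every estimate that fits the data and every $t$, there are a real $\theta_t$ and a motion $A_t$ such that
\begin{equation}\label{motion}
\psi_t'=e^{\im\theta_t}\,\psi_t\circ A_t\quad(\text{sign }+1)\qquad\text{or}\qquad
\psi_t'=e^{\im\theta_t}\,\overline{\psi_t\circ A_t}\quad(\text{sign }-1).
\end{equation}
\end{cor}

\begin{proof}
Let $G$ be the transform of $\psi_t'$ and put $F^*(z)=\sum_y\overline{\psi_t(y)}z^{-y}$. Fitting the data means $GG^*=FF^*$. The prime $F$ divides $G$ or $G^*$, so $G=EF$ or $G=EF^*$ with $EE^*=1$. Thus $E$ is a unit, that is, a monomial, and its coefficient has modulus one.
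\end{proof}

From now on we discard the exceptional null set, and we choose $A_t=\id$ whenever the estimate is exact at $t$.

Let $K\le m^2$ be the maximum over $t$ of the number of translates of $\Sigma_t$ contained in $W$. Since $A_t^{-1}\Sigma_t\subseteq W$, each $A_t$ belongs to a nonrandom set of at most $2K$ motions. The block $t$ is an \emph{anchor} if $\Sigma_t$ meets all four sides of $W$. In that case $A_t$ is either $\id$ or the reflection
\[
Ry=(m-1,m-1)-y,
\]
which produces the twin image. If $f$ does not vanish, every block is an anchor and $K=1$.

\section{Local uniqueness}\label{sec:local}

Fix $0<\delta<\min(\gamma,1/2)$. Phases are taken modulo $2\pi$, and arcs are closed. We use the prior information of \cite{FC}.

\medskip\noindent
\textbf{Mask Phase Constraint (MPC).} \emph{We have $\nu/\mu=\alpha e^{\im\phi}$ on $W$, where $\alpha>0$ and the values of $\phi$ lie in some arc of length $2\delta\pi$.}
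\medskip

An estimate is \emph{admissible} if it fits the data and satisfies MPC. It may depend on $\mu$ in any way. Call an arc of length $4\delta\pi$ \emph{short}. For two independent mask phases $\omega,\omega'$ put
\[
p=\max_{\pm}\ \max_{J\text{ short}}\ \Pr\{\omega\pm\omega'\in J\}.
\]
The maximum is attained, by continuity. Moreover $0<p<1$, because $\omega\pm\omega'$ has positive density on an arc of length $\min(4\gamma\pi,2\pi)>4\delta\pi$.

Join distinct $t,t'\in\cT$ by an edge if $|\cM^t\cap\cM^{t'}\cap\supp f|\ge s$. The object is \emph{$s$-connected} if the resulting graph is connected.

\begin{thm}\label{thm:local}
Let the object be $s$-connected.
\begin{enumerate}
\item[(a)] With probability at least $1-4KQ\,s\,p^{s/2-4}$, every admissible estimate that is exact at one shift is exact at all shifts.
\item[(b)] Let $t'$ be an anchor whose twin support $t'+R\Sigma_{t'}$ has at least $s$ pixels in some other block. With probability at least $1-2K\,s\,p^{s/4-8}$, every admissible estimate is exact at $t'$.
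\end{enumerate}
\end{thm}

\begin{rmk}
Parts (a) and (b) together are the corrected form of \cite[Theorems 3.1 and 3.3]{FC}. The condition on the twin support is the one in Theorem 3.1 there. The proofs in \cite{FC} reach the exponents $s/2$ for (a) and $(s-1)/24$ for (b), with the translation and the block phases held fixed. Our factors $K$ and $s$ pay for letting these vary.

The blocks need not cover the torus here, so a nonperiodic scan is included by taking $n$ large. The proof is the same on a rectangular torus.
\end{rmk}

Appendix \ref{app:local} deduces the theorem from the following lemma.

\begin{lem}\label{lem:arc}
Let $S\subseteq\Z_n^2$ have $s\ge1$ elements. Let $a_j(x)=\epsilon_jx+b_j$, $1\le j\le k$, map $S$ into $W$, where $\epsilon_j=\pm1$ and $b_j\in\Z_n^2$. Suppose that at least two of the pairs $(\epsilon_j,b_j)$ occur only once in this list. For a nonrandom function $\beta$ and fixed signs, put
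\[
L(x)=\beta(x)+\sum_{j=1}^k\pm\,\omega(a_j(x)).
\]
Then the probability that some short arc contains $L(S)$ is at most $s\,p^{s/k-2k}$.
\end{lem}

\begin{proof}
We may assume $s>2k^2$. Two different maps of equal sign agree nowhere. Two maps of opposite signs agree at no more than four pixels, and there are at most $k^2/4$ such pairs. Delete these at most $k^2$ pixels from $S$. Now each $L(x)$ contains two phases that occur in it only once. Conditioning on the others gives $\Pr\{L(x)\in J\}\le p$ for every fixed short arc $J$.

If a short arc contains $L(S)$, slide it until it starts at one of the points. It becomes $J=[L(x_0),L(x_0)+4\delta\pi]$ for one of at most $s$ pixels $x_0$. Fix $x_0$ and condition on the phases in $L(x_0)$, so that $J$ is fixed. Each $a_j$ is injective, so each phase occurs in at most $k$ of the sums. Hence at least $s-2k^2$ sums contain no conditioned phase. For these sums, the indicators $I_x$ of $\{L(x)\in J\}$ satisfy
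\[
\mathbb E\prod_xI_x\le\prod_x(\mathbb E I_x^k)^{1/k}\le p^{(s-2k^2)/k}.
\]
To see the first inequality, integrate out one phase at a time. At most $k$ factors depend on it, and H\"older's inequality replaces each of them by its $L^k$ norm in that phase. Summing over $x_0$ finishes the proof.
\end{proof}

This form of H\"older's inequality is due to Finner \cite{Fi}. Sliding the arc is a classical device in covering problems on the circle; cf.\ \cite{St}.

\section{Ambiguities that limit the probability bounds}\label{sec:ex}

In these examples $|\mu|=1$ and the phases are uniform on the circle, so $p=2\delta$. The constant $p$ of \cite{FC} is defined with intervals of the real line and is no larger here. Put $\xi(y)=\omega(y)+\omega(Ry)$. For even $m$, this gives one independent uniform phase for each pair $\{y,Ry\}$.

The first example shows that $1-2Qp^s$ fails even for a nonvanishing object and a mixing scheme.

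\begin{ex}\label{ex:half}
Let $m\ge4$ be even, $f=1$ and $\cT=\Z_n^2$. This scheme is mixing (see Section \ref{sec:mix}), and we may take $s=m^2-m$. The estimate $g=1$, $\nu=\overline{\mu\circ R}$ fits the data and is almost surely not exact. Here $\phi=-\xi$, so MPC holds with probability at least $\delta^{m^2/2}$. For small $\delta$ this exceeds $2Qp^s$. Taking $m$ large and then $\delta$ small shows that the coefficient $1/2$ in the exponents of Theorem \ref{thm:main} cannot be increased.
\end{ex}

The second shows that the exponent $s/4$ in Theorem \ref{thm:local}(b) is optimal.

\begin{ex}
Let $m$ be even, $n=2m-2$, $f=1$ and $\cT=\{0,t\}$ with $t=(m-1,0)$. The blocks share two columns, so $s=2m$. For any $t$-periodic $g$ of modulus one, the mask $\nu=\overline{\mu\circ R}/g$ twins both exit waves, and $\phi=-\xi-\arg g$. The only restriction on $g|_W$ is $g(0,j)=g(m-1,j)$. So MPC can be met if, for every $j$, the phase $\xi(0,j)$ is within $2\delta\pi$ of $\xi(m-1,j)=\xi(0,m-1-j)$. These are $m/2$ independent conditions, which hold together with probability $p^{s/4}$.
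\end{ex}

In the last two examples $m=2\ell$, $n=4\ell$ and $\cT=\{0,t\}$ with $t=(\ell,\ell)$. The overlap is $O+t$, where $O=\{0,\dots,\ell-1\}^2$. The next example shows that the condition on the twin support, absent from \cite[Theorem 3.3]{FC}, is needed.

\begin{ex}
Let $f$ be the indicator of $(\cM^0\cup\cM^t)\setminus(O\cup(O+2t))$. Both blocks are anchors and $s=\ell^2$. The twins of both exit waves vanish on the overlap. Dividing them by $\nu=\mu$ therefore defines an object $g$. This estimate is always admissible and never exact.
\end{ex}

Finally, the dependence on $K$ cannot be dropped, which rules out the bound $1-c^s$.

\begin{ex}
Fix $s\ge2$ and let $\ell=4sN$. Let $f=1$ on $\cM^0\setminus\cM^t$. On $\cM^t$ let $f$ be the indicator of $t+\Sigma_t$, where
\[
\Sigma_t=\{y:\ y_1+y_2=2\ell-1-s,\ |y_1-\ell|\le\ell/2\}\cup\{(\ell,\ell)\}.
\]
The set $S=\Sigma_t\cap O$ has $s$ pixels, and all hypotheses of Theorem \ref{thm:local} hold with $t'=0$. For $b_j=(js,-js)$, $1\le j\le N$, the translate $\Sigma_t-b_j$ lies in $W$ and also meets $O$ in $S$.

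Put $\nu=\mu(\cdot+b_j)$ on $S$ and $\nu=\mu$ elsewhere. The waves $\psi_0'=\psi_0$ and $\psi_t'=\psi_t(\cdot+b_j)$ both give $g=f$ on the overlap, so they define an estimate that fits the data and is not exact at $t$. It satisfies MPC if $\omega(y+b_j)$ is within $\delta\pi$ of $\omega(y)$ for all $y\in S$. These $N$ events are independent, each of probability $\delta^s$. Local uniqueness thus fails with probability at least $1-(1-\delta^s)^N$, which tends to $1$ as $N\to\infty$.
\end{ex}

\section{Phase drift equation}\label{sec:drift}

If $f$ does not vanish, local uniqueness says that $u=g/f$ and $w=\nu/\mu$ satisfy
\begin{equation}\label{system}
w(y)\,u(y+t)=e^{\im\theta_t},\qquad y\in W,\ t\in\cT.
\end{equation}
We consider arbitrary solutions $u:\Z_n^2\to\C$, $w:W\to\C$, $\theta_t\in\mathbb R$ of this system. The phase drift equation of \cite{FC,F19} compares $u$ on the blocks $t$ and $t'$. In the following form it applies in any block.

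\begin{lem}\label{lem:drift}
Assume \eqref{system} and let $d=t-t'$ with $t,t'\in\cT$. If $x$ and $x+d$ lie in a common block, then
\[
u(x+d)=e^{\im(\theta_t-\theta_{t'})}u(x).
\]
\end{lem}

\begin{proof}
Write $x=y+t''$ with $t''\in\cT$ and $y,y+d\in W$. No factor in \eqref{system} vanishes, and $y+d+t'=y+t$. Hence
\[
\frac{u(x+d)}{u(x)}=\frac{w(y)}{w(y+d)}=\frac{w(y)\,u(y+t)}{w(y+d)\,u(y+d+t')}=e^{\im(\theta_t-\theta_{t'})}.\qedhere
\]
\end{proof}

\section{Mixing schemes}\label{sec:mix}

Written pixel by pixel, the definition in \cite[Section 8]{FC} is as follows.

\medskip\noindent
\textbf{The Mixing Property.} \emph{There is a family of vectors $a=q_1d_1-q_2d_2$, with $q_1,q_2\in\Z$, $d_1=t'-t$, $d_2=t''-t'$ and $t,t',t''\in\cT$, such that:}
\begin{enumerate}
\item[(i)] \emph{for each $a$ and each pixel $x$, there is a shortest lattice path $\sigma$ between $(0,0)$ and $(q_1,-q_2)$ for which all the pixels $x+id_1+jd_2$, $(i,j)\in\sigma$, lie in one block;}
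\item[(ii)] \emph{two integer combinations of the vectors $a$ form a basis of $\Z^2$.}
\end{enumerate}
\medskip

We need less. Call a finite list of steps from $\cT-\cT$, with repetitions allowed, \emph{walkable} if from every pixel one can take the listed steps in some order so that the two ends of each step lie in a common block. The order may depend on the pixel, and the block may change from step to step.

By (i), the list of $|q_1|$ steps $\operatorname{sgn}(q_1)d_1$ and $|q_2|$ steps $-\operatorname{sgn}(q_2)d_2$ is walkable, and its sum is $a$. By (ii), every mixing scheme therefore satisfies:
\begin{equation}\label{walk}
\text{the sums of the walkable lists generate the group }\Z_n^2.
\end{equation}
Under \eqref{walk} some nonempty list is walkable, so the blocks cover $\Z_n^2$.

\begin{thm}\label{thm:global}
Let $\cT$ be mixing, or more generally satisfy \eqref{walk}. For every solution of \eqref{system} there is $r\in\frac{2\pi}n\{0,\dots,n-1\}^2$ such that
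\[
u(x)=u(0)e^{\im r\cdot x},\qquad w(y)=u(0)^{-1}e^{\im\theta_0-\im r\cdot y},\qquad \theta_t=\theta_0+r\cdot t \pmod{2\pi}.
\]
In particular, for a nonvanishing object, local uniqueness implies global uniqueness.
\end{thm}

\begin{proof}
The blocks cover $\Z_n^2$, so $u$ does not vanish. The vectors $a$ for which $u(x+a)/u(x)$ is independent of $x$ form a subgroup. This subgroup contains the sum of every walkable list: by Lemma \ref{lem:drift}, each step multiplies $u$ by a factor depending only on the step, and the order of the factors is immaterial. By \eqref{walk} the subgroup is all of $\Z_n^2$.

Thus $u(x+a)u(0)=u(x)u(a)$ for all $x$ and $a$, so $u/u(0)$ is a character $e^{\im r\cdot x}$. Setting $t=0$ in \eqref{system} gives $w$, and then setting $y=0$ gives $\theta_t$.
\end{proof}

With $u=e^h$ and $w=\alpha e^{\im\phi}$, these formulas are the four conclusions of \cite[Theorem 8.3]{FC}. We now pass from the diffraction data to global uniqueness.

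\begin{thm}\label{thm:main}
Let $f$ be nonvanishing and $s$-connected. Let $\cT$ be mixing, or more generally satisfy \eqref{walk}. With probability at least
\[
1-4Q\,s\,p^{s/2-4}-n^2m^2p^{m^2/2-4},
\]
every admissible estimate has the form \eqref{inherent}, and its block phases are $\theta_t=\theta_0+r\cdot t$.
\end{thm}

Since $n^2\le Qm^2$ and $s\le m^2$, the failure probability is at most $CQs^2p^{s/2}$, where $C$ depends only on $p$.

\begin{proof}
Here $K=1$. Outside the exceptional event of Theorem \ref{thm:local}(a), an admissible estimate is exact at all shifts or at none. In the first case Theorem \ref{thm:global} gives the conclusion.

In the second case $A_t=R$ for all $t$, so $v=\nu/\overline{\mu\circ R}$ satisfies
\[
v(y)\,g(y+t)=e^{\im\theta_t}\,\overline{f(Ry+t)},\qquad y\in W,\ t\in\cT.
\]
This system for $(v,g,\theta)$ does not involve the mask. If it has no solution, we are done. Otherwise fix a nonrandom solution $(v_*,g_*,\theta^*)$. Then $w=v/v_*$ and $u=g/g_*$ solve \eqref{system} with phases $\theta_t-\theta_t^*$. By Theorem \ref{thm:global},
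\[
\phi(y)=\text{const}+\arg v_*(y)-r\cdot y-\omega(y)-\omega(Ry)
\]
for one of $n^2$ vectors $r$. For each $r$, Lemma \ref{lem:arc} with $S=W$ and $k=2$ shows that this is compatible with MPC with probability at most $m^2p^{m^2/2-4}$.
\end{proof}

\section{Conclusion and discussion}\label{sec:con}

For a nonvanishing object, the proof uses only the case $k=2$ of Lemma \ref{lem:arc}. The four-term sums caused by a twinned anchor, which are the hardest cases in \cite{FC}, do not arise. They are needed only in Theorem \ref{thm:local}(b), which allows sparse objects and schemes that are not mixing.

The idea of propagating the phase drift along paths belongs to \cite{FC,F19}, where each path is built from three scan positions. Condition \eqref{walk} allows any number of positions at no extra cost, and so gives a criterion for the higher-order couplings raised in \cite[Section 9]{FC}. We do not claim that \eqref{walk} is necessary, or that the prefactors in our probability bounds are optimal.

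\appendix

\section{Proof of Proposition \ref{prop:irr}}\label{app:irr}

We use the standard fact that an irreducible polynomial with a simple rational zero is absolutely irreducible (see e.g.\ \cite{Ra}), and include its proof.

Write $\Sigma=\Sigma_t$ and $a_y=\psi_t(y)$ for $y\in\Sigma$. A nonzero polynomial in the $a_y$ is a nonzero trigonometric polynomial in the phases, so it vanishes with probability zero. Hence the $a_y$ are almost surely algebraically independent over $\Q$.

Choose $\zeta_1\in\C$ transcendental over $\Q(a)$. Since $\Sigma$ is not in a line, $F(\zeta_1,\cdot)$ has at least two terms, and so has a root $\zeta_2\ne0$. The numbers $b_y=a_y\zeta^y$ sum to zero, and $\Q(b,\zeta)=\Q(a,\zeta)$ has transcendence degree at least $|\Sigma|+1$. Therefore, for a fixed $y_0\in\Sigma$, the $|\Sigma|-1$ numbers $b_y$ with $y\neq y_0$ are algebraically independent. It suffices to prove the irreducibility of
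\[
P(z)=F(\zeta_1z_1,\zeta_2z_2)=\sum_{y\ne y_0}b_y\,(z^y-z^{y_0}).
\]

Two of the vectors $y-y_0$ are linearly independent. So the binomials $z^y-z^{y_0}$ have finitely many common zeros in $(\C\setminus\{0\})^2$, and hence no common nonunit factor. Being linear in $b$, the polynomial $P$ is irreducible in $\Q[b,z^{\pm1}]$. By Gauss's lemma it is irreducible over the field $\Q(b)$.

At $z=(1,1)$ we have $P=0$ and $\nabla P=\sum b_y(y-y_0)\ne0$. Thus, up to units, exactly one irreducible factor $P_1$ of $P$ over $\C$ vanishes there. Scale one of its coefficients to $1$. By uniqueness, every automorphism of $\C$ over $\Q(b)$ fixes $P_1$, so $P_1$ has coefficients in $\Q(b)$. Hence $P$ equals $P_1$ up to a unit. \qed

\section{Proof of Theorem \ref{thm:local}}\label{app:local}

For a motion $A$ of sign $\epsilon$, and for $x=y+t$ with $y\in W$ and $Ay\in\Sigma_t$, put
\[
L_{t,A}(x)=\epsilon\arg f(Ay+t)+\epsilon\,\omega(Ay)-\omega(y).
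\]
Note that $L_{t,\id}=\arg f$ is nonrandom. For an admissible estimate, \eqref{motion} shows that $L_{t,A_t}$ is defined on $\cM^t\cap\supp g$ and equals $\arg g(x)+\phi(x-t)-\theta_t$ there. Subtracting two such identities eliminates $g$, and MPC gives:
\begin{equation}\label{key}
L_{t,A_t}-L_{t',A_{t'}}\ \text{ maps }\ \cM^t\cap\cM^{t'}\cap\supp g\ \text{ into a short arc.}
\end{equation}
We apply Lemma \ref{lem:arc} to this difference on a fixed set $S$. Only motions for which the difference is defined on $S$ need be counted, and this is a nonrandom condition.

(a) Fix a spanning tree of the connectivity graph. For each of its edges, fix a set $S$ of $s$ pixels of $\supp f$ in the overlap. Suppose an estimate is exact at some shifts but not at all. Then some edge $\{t',t\}$ of the tree has $A_{t'}=\id$ and $A_t=A\ne\id$. Exactness at $t'$ gives $S\subseteq\supp g$.

The difference in \eqref{key} involves the phases at $x-t$ and $A(x-t)$. These two maps have different signs or different constants modulo $n$, because a translation between pixels of $W$ has coordinates smaller than $n$ in absolute value. Lemma \ref{lem:arc} with $k=2$ bounds the probability by $s\,p^{s/2-4}$. Sum over the $2(Q-1)$ oriented edges and the at most $2K$ motions.

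(b) Fix $t\ne t'$ and a set $S$ of $s$ pixels in $\cM^t\cap(t'+R\Sigma_{t'})$. If an estimate is not exact at $t'$, then $A_{t'}=R$, so $S\subseteq\supp g$. With $A=A_t$, the difference in \eqref{key} involves the phases at
\[
x-t',\qquad x-t,\qquad R(x-t'),\qquad A(x-t).
\]
The first three maps differ in sign or constant, and the fourth can repeat only one of them. So two maps occur only once, and Lemma \ref{lem:arc} with $k=4$ bounds the probability by $s\,p^{s/4-8}$. Sum over the at most $2K$ motions. \qed

\begin{thebibliography}{99}

\bibitem{BCE} T. Bendory, C.-Y. Cheng and D. Edidin, Near-optimal bounds for signal recovery from blind phaseless periodic short-time Fourier transform, arXiv:2112.02836.

\bibitem{BEE} T. Bendory, D. Edidin and Y. C. Eldar, Blind phaseless short-time Fourier transform recovery, arXiv:1808.07414.

\bibitem{CF} P. Chen and A. Fannjiang, Coded aperture ptychography: uniqueness and reconstruction, \emph{Inverse Problems} \textbf{34} (2018), 025003.

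\bibitem{F12} A. Fannjiang, Absolute uniqueness of phase retrieval with random illumination, \emph{Inverse Problems} \textbf{28} (2012), 075008.

\bibitem{F19} A. Fannjiang, Raster grid pathology and the cure, arXiv:1810.00852.

\bibitem{FC} A. Fannjiang and P. Chen, Blind ptychography: uniqueness and ambiguities, \emph{Inverse Problems} \textbf{36} (2020), 045005; arXiv:1806.02674.

\bibitem{FL} A. Fannjiang and W. Liao, Fourier phasing with phase-uncertain mask, \emph{Inverse Problems} \textbf{29} (2013), 125001.

\bibitem{FS} A. Fannjiang and T. Strohmer, The numerics of phase retrieval, \emph{Acta Numerica} \textbf{29} (2020), 125--228.

\bibitem{Fi} H. Finner, A generalization of H\"older's inequality and some probability inequalities, \emph{Ann. Probab.} \textbf{20} (1992), 1893--1901.

\bibitem{Ha} M. H. Hayes, The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform, \emph{IEEE Trans. Acoust. Speech Signal Process.} \textbf{30} (1982), 140--154.

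\bibitem{Ra} J.-F. Ragot, Probabilistic absolute irreducibility test for polynomials, \emph{J. Pure Appl. Algebra} \textbf{172} (2002), 87--107.

\bibitem{St} W. L. Stevens, Solution to a geometrical problem in probability, \emph{Ann. Eugenics} \textbf{9} (1939), 315--320.

\bibitem{Th} P. Thibault, M. Dierolf, O. Bunk, A. Menzel and F. Pfeiffer, Probe retrieval in ptychographic coherent diffractive imaging, \emph{Ultramicroscopy} \textbf{109} (2009), 338--343.

\end{thebibliography}

\end{document}
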